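# A Stronger Edge Formulation and Its Worst-Case Analysis for the Multi-Depot Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study formulations of the undirected Multi-Depot Rural Postman Problem whose variables count edge traversals and carry no depot index. The setting is that of Fernández, Laporte and Rodríguez-Pereira: costs satisfy the triangle inequality, every depot is incident to a required edge, and a route visits no depot other than its own. We obtain the following results. *i)* Their formulation, which was stated to be exact, is not exact with three depots. With many depots, the ratio of the true optimum to its integer optimal value can approach 2. *ii)* A new family of inequalities, separable in polynomial time, brings this ratio below 1.401 for any number of depots, below 1.17 for three depots, and to 1 for two. The variables are binary for up to three depots and integer otherwise. *iii)* With three depots, no exact formulation in these variables has polynomial-time separation unless P = NP, but ours becomes exact and binary for any number of depots after vertex splitting. *iv)* Their worst-case factor 2 relative to the single-depot problem is refined to $2-2\lambda/5$, where $\lambda\in[0,1]$ is a packing parameter of an optimal single-depot tour.

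**Key words:** Arc routing; multi-depot rural postman problem; worst-case analysis; valid inequalities; $T$-joins.

## 1 Introduction

Our aim is to determine how well the Multi-Depot Rural Postman Problem (MDRPP) can be modeled without indexing variables by depots, and to improve on the existing model of this kind. The MDRPP asks for one route per depot, such that the routes together traverse a set of required edges at least cost. The case of one depot is the Rural Postman Problem (RPP).

Fernández and Rodríguez-Pereira [11] modeled the MDRPP with one set of edge variables per depot. Fernández, Laporte and Rodríguez-Pereira [9] removed the depot index and introduced *depot inequalities*, intended to send each route back to its origin. This allowed them to treat much larger instances, and the approach was later carried over to location-arc routing [10]. Proposition 3.1 of [9] states that the resulting formulation is valid, and its algorithm separates the depot inequalities at integer points only. Theorem 2.2 of [9] shows that the MDRPP optimum is at most twice the RPP optimum.

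Aggregation is known to cause difficulties elsewhere. The one-index model for capacitated arc routing is only a relaxation [4]. For multi-depot routing with split deliveries, Gouveia, Leitner and Ruthmair [12] showed that their aggregated constraints do not force vehicles to return to their depots. The underlying obstacle is the edge-disjoint paths problem, which is NP-complete even in the Eulerian case [20]. We know of no earlier bound on the error of an aggregated MDRPP formulation. A separate line of work gives approximation algorithms for multi-depot and multi-path traveling salesman problems [1, 6, 22]. From [6] we take the idea of sampling a structure for each terminal pair, falling back on a direct connection, and repairing what is missed.

We make four contributions, in the setting of Section 2.

*i)* We give an edge formulation with a new family of *route inequalities*. They imply the depot inequalities (12) below and can be separated in polynomial time at fractional points. The MDRPP optimum is less than 1.401 times the integer optimum of this formulation, and equal to it for two depots (Theorem 3.1).

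*ii)* We show that Proposition 3.1 of [9] fails with three depots, and that the corresponding worst-case ratio for the formulation of [9] is exactly 2 (Proposition 4.1 and Theorem 4.2).

*iii)* We prove that, unless P = NP, no edge formulation with polynomial-time separation is exact for three depots (Theorem 4.1). On a graph with split vertices, our formulation is exact for any number of depots (Theorem 3.2).

*iv)* We replace the factor 2 of [9, Theorem 2.2] by $2-2\lambda/5$, where $\lambda$ is defined in Section 2.2 (Corollary 2.1). The linear dependence on $\lambda$ cannot be improved (Remark 4.2).

The ratios in *i)* and *ii)* concern integer optimal values, so they are not approximation ratios of polynomial-time algorithms.

Section 2 defines the problem and proves the rounding theorem on which our upper bounds rest. Section 3 develops the formulation, and Section 4 compares it with that of [9]. Conclusions follow in Section 5.

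## 2 Formal definition and properties

An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, a set $D\subset V$ of $p\ge2$ depots, a set $R\subseteq E$ of required edges, and non-negative costs $c$. We work on the simplified graph of [9]. Thus every vertex is incident to a required edge, no component of $(V,R)$ contains two depots, $E$ contains all pairs of vertices except the pairs of depots, and $c$ satisfies the triangle inequality.

Let $V_0=V\setminus D$, and let $E_0$ be the set of *inner edges*, those with both ends in $V_0$. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end in $S$. For $d\in D$, put $E_d=E_0\cup\delta(d)$. For a vector $w$ we write $w(F)=\sum_{e\in F}w_e$ and $cw=\sum_e c_ew_e$. An edge set is *even* if all its degrees are even. For $T\subseteq V_0$, a *$T$-join* is a subset of $E_0$ whose set of odd-degree vertices is $T$. For $\ell\in\mathbb R_+^{E_0}$, the minimum $\ell$-length of a $T$-join is denoted by $\tau_\ell(T)$.

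A *route* of depot $d$ is a non-empty closed walk from $d$ that uses only edges of $E_d$. A *solution* consists of one route per depot, such that every required edge is traversed. We denote the minimum cost of a solution by $z^*$.

**Remark 2.1** Routes therefore avoid the other depots. This convention is implicit in [9]: the validity proof there treats a tour through two depots as infeasible, and the depot inequalities are not valid without it. By the triangle inequality, it amounts to asking that a required edge incident to a depot be served from that depot.

### 2.1 Optimality conditions

The *traversal vector* of a solution records how many times each edge is used in total. We call $w\in\mathbb Z_+^E$ a *tour vector* if $w_e\ge1$ for all $e\in R$, $w(\delta(v))$ is even for all $v\in V$, and every component of the support of $w$ contains a depot. MDRPP solutions and RPP tours on $G$ both give tour vectors.

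**Lemma 2.1** *A tour vector $w$ is the traversal vector of a solution if and only if $w=\sum_{d\in D}w^d$, where each $w^d\in\mathbb Z_+^E$ has even degrees and support in $E_d$.*

**Proof:** Necessity is clear. For sufficiency, view each $w^d$ as a multigraph. Its component containing $d$ is Eulerian and contains the required edges at $d$, so it gives a route. Its other non-trivial components are Eulerian and contain no depot. As long as some of these components remain unused, one of them shares a vertex with a current route, because every component of the support of $w$ contains a depot. We splice it into that route and repeat. ■

**Proposition 2.1** *Some optimal solution traverses each edge at most $p$ times.*

**Proof:** Take an optimal solution with the fewest traversals. If an edge is used more than $p\ge2$ times, some route uses it at least twice. Deleting two of these traversals leaves a tour vector that satisfies the condition of Lemma 2.1, a contradiction. ■

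### 2.2 Worst-case analysis

Let $w$ be a tour vector. For each depot $d$, let
$$T_d=\{v\in V_0: w_{(d,v)}\text{ is odd}\}.$$
This set has even cardinality. Let $G_w$ be the multigraph on $V_0$ with $w_e$ copies of each inner edge $e$. Its set of odd-degree vertices is the symmetric difference of the sets $T_d$.

A route of $d$ that uses the edges of $\delta(d)$ as prescribed by $w$ must contain a $T_d$-join. We measure how far such joins can be packed simultaneously into $G_w$. Let $\lambda(w)$ be the largest $\lambda\in[0,1]$ for which there are weights $\alpha_{d,J}\ge0$, indexed by the depots $d$ and the $T_d$-joins $J$, with
$$\sum_J\alpha_{d,J}=\lambda\quad(d\in D),\qquad \sum_{d\in D}\ \sum_{J\ni e}\alpha_{d,J}\le w_e\quad(e\in E_0).\tag{1}$$

**Lemma 2.2** *For $\mu\in[0,1]$, we have $\lambda(w)\ge\mu$ if and only if*
$$\sum_{e\in E_0}\ell_ew_e\ \ge\ \mu\sum_{d\in D}\tau_\ell(T_d)\qquad\text{for all }\ell\in\mathbb R_+^{E_0}.\tag{2}$$

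**Proof:** Let $P_d$ be the convex hull of the incidence vectors of the $T_d$-joins. The inequality $\lambda(w)\ge\mu$ says that the restriction of $w$ to $E_0$ lies in the polyhedron $\mu\sum_dP_d+\mathbb R_+^{E_0}$. A linear function $\ell$ is bounded below on this polyhedron only if $\ell\ge0$, and its minimum is then the right-hand side of (2). The separating hyperplane theorem gives the result. ■

For $t\in[0,1]$, define
$$\psi_p(t)=t\Big(1-\frac1p\Big)-\frac12+\frac12\Big(1-\frac{2t}p\Big)^{p-1},\qquad \rho_p=1+\min_{0\le t\le1}\max\Big\{\psi_p(t),\ 2(1-t)\Big(1-\frac1p\Big)\Big\}.\tag{3}$$

**Theorem 2.1** *Let $w$ be a tour vector and let $\lambda=\lambda(w)$.*

*a) There is a solution of cost at most $(2-2\lambda/5)\,cw$.*

*b) If $\lambda=1$, there is a solution of cost at most $\rho_p\,cw$. Here $\rho_2=1$, $\rho_3<1.17$, $\rho_4<1.24$, and $\rho_p<1.401$ for every $p$.*

The proof uses the following estimates. Put
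$$\varphi(k)=2\lfloor k/2\rfloor,\qquad h_1(s)=s-\tfrac12+\tfrac12\exp(-2s),\qquad h_2(s)=s-1+2\exp(-s).$$
Both $h_1$ and $h_2$ are convex, and $h_1$ is increasing for $s\ge0$.

**Lemma 2.3** *Let $\xi_1,\dots,\xi_p$ be independent $0$–$1$ random variables with means $q_1,\dots,q_p$. Let $N=\sum_i\xi_i$, and suppose that $s=\sum_iq_i\le t\le1$. Then*

*a) $\mathbb E\,\varphi(N)\le h_1(s)$ and $\mathbb E\,|N-1|\le h_2(s)$;*

*b) $\frac1p\sum_{r=1}^p\mathbb E\,\varphi(N-\xi_r)\le\psi_p(t)$.*

**Proof:** *a)* Since $\varphi(k)=k-\frac12+\frac12(-1)^k$, we have
$$\mathbb E\,\varphi(N)=s-\tfrac12+\tfrac12\prod_i(1-2q_i).$$
At most one factor is negative. The product is therefore non-positive, or else it is at most $\exp(-2s)$. Similarly, $\mathbb E|N-1|=s-1+2\prod_i(1-q_i)\le h_2(s)$.

*b)* As $\varphi$ is non-decreasing, we may increase the $q_i$ until $s=t$. Let $b_i=1-2q_i$, and let $\sigma_k$ be the $k$-th elementary symmetric polynomial. The left-hand side equals
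$$t\Big(1-\frac1p\Big)-\frac12+\frac{\sigma_{p-1}(b)}{2p}.$$
It remains to show that $\sigma_{p-1}(b)\le p(1-2t/p)^{p-1}$. For $p=2$ this is an equality. For $b\ge0$ it is Maclaurin's inequality.

Suppose that $p\ge3$ and that, say, $b_1<0$. Then $b'=(b_3,\dots,b_p)\ge0$ and $b_1+b_2\ge0$. Moreover,
$$\sigma_{p-1}(b)=(b_1+b_2)\,\sigma_{p-2}(b')+b_1b_2\,\sigma_{p-3}(b').$$
Replacing $b_1$ and $b_2$ by their average does not decrease this expression, preserves $\sum_ib_i$, and makes $b$ non-negative. ■

**Proof of Theorem 2.1:** Write $cw=A+B$, where $A$ is the cost on $\delta(D)$ and $B$ is the cost on $E_0$. For each depot $d$, fix a perfect matching $M_d\subseteq E_0$ of $T_d$. By the triangle inequality, $c(M_d)\le\sum_{v\in T_d}c_{(d,v)}$. Hence $\sum_dc(M_d)\le A$.

*Sampling.* Fix $t\in[0,1]$ and weights satisfying (1). The depots make the following choice independently.

- With probability $t\alpha_{d,J}$, depot $d$ selects the join $J$ and is called *active*. For each $e\in J$ it picks one of the $w_e$ copies of $e$ in $G_w$ uniformly at random. These copies form the set $J_d$.
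- With the remaining probability $1-t\lambda$, depot $d$ is *inactive*. Then $J_d$ consists of new copies of the edges of $M_d$, which are not regarded as edges of $G_w$.

In both cases, the set of odd-degree vertices of $J_d$ is $T_d$. For an edge $f$ of $G_w$, let $N_f$ be the number of sets $J_d$ containing $f$, and let $N_f^r$ be the number of those with $d\ne r$. By (1), $N_f$ is a sum of independent $0$–$1$ variables and $s_f=\mathbb EN_f\le t$.

We complete the sample in two ways. In both, each depot $d$ receives $w_e$ copies of every $e\in\delta(d)$.

*Completion by parity.* Choose a depot $r$. Every depot $d\ne r$ receives $J_d$. Depot $r$ receives one copy of each edge $f$ of $G_w$ with $N_f^r$ even, and one copy of $M_d$ for each inactive $d\ne r$.

Modulo 2, the inner edges given to $r$ are the sum of $G_w$ and of all the $J_d$ with $d\ne r$. Their set of odd-degree vertices is thus $T_r$, and every depot receives a multigraph with even degrees. An edge $f$ of $G_w$ is used $N_f^r$ times if $N_f^r$ is odd, and $N_f^r+1$ times otherwise. This is $1+\varphi(N_f^r)$ times in either case. The cost exceeds $cw$ by
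$$\sum_fc_f\,\varphi(N_f^r)+2\sum_{d\ne r\text{ inactive}}c(M_d).\tag{4}$$

*Completion by doubling.* Every depot $d$ receives $J_d$. An arbitrary depot also receives two copies of each edge $f$ of $G_w$ with $N_f=0$. Again all degrees are even. An edge $f$ is used $1+|N_f-1|$ times, and the cost exceeds $cw$ by
$$\sum_fc_f\,|N_f-1|+\sum_{d\text{ inactive}}c(M_d).\tag{5}$$

In both completions the total vector is at least $w$ and has even degrees, so it is a tour vector. By Lemma 2.1 it is the traversal vector of a solution. It now suffices to bound the expected excess.

*a)* Take $t=4/5$ and $\beta=2\lambda/5$, so that a depot is inactive with probability $1-2\beta$. Complete by parity, for any fixed $r$, with probability $\beta$, and by doubling otherwise. Since $\varphi(N_f^r)\le\varphi(N_f)$, Lemma 2.3a bounds the expected excess by
$$\sum_fc_f\big[\beta h_1(s_f)+(1-\beta)h_2(s_f)\big]+(1+\beta)(1-2\beta)A.$$
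The bracket is convex in $s_f\in[0,4/5]$, and equals $1-\beta$ at $0$. We have $h_1(4/5)<0.401$ and $h_2(4/5)<0.7$, so at $4/5$ it is at most $0.7-0.29\beta$. This is at most $1-\beta$ because $\beta\le0.4$. Also $(1+\beta)(1-2\beta)\le1-\beta$. The expected excess is therefore at most $(1-\beta)(A+B)$, as required.

*b)* Complete by parity, with $r$ chosen uniformly at random. By Lemma 2.3b, the expectation of (4) is at most
$$\psi_p(t)\,B+2(1-t)(1-1/p)\,A.$$
For the best $t$, this is at most $(\rho_p-1)\,cw$.

It remains to evaluate $\rho_p$. We have $\psi_2(t)=0$, $\psi_3(t)=2t^2/9$ and $\psi_4(t)=3t^2/8-t^3/16$. The choices $t=1$, $t=0.874$ and $t=0.85$, respectively, give the first three values. For general $p$, apply Lemma 2.3a with $p-1$ means equal to $t/p$ and one equal to zero. This gives $\psi_p(t)\le h_1(t)$, and $t=4/5$ yields $\rho_p<1.401$. ■

**Remark 2.2** The bound in *a)* and the numerical bounds in *b)* can be achieved deterministically, in time polynomial in the size of the instance and in $w(E)$. The dual of (1) is separated by minimum $T$-join computations [7]. Hence the ellipsoid method [13] finds $\lambda(w)$ and optimal weights with polynomial support. The expectations of (4) and (5) are given by the product formulas in the proof of Lemma 2.3, also after some choices have been fixed. The method of conditional expectations therefore applies.

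**Corollary 2.1** *If $w$ is the vector of an optimal RPP tour on $G$, of cost $z^*(RPP)$, then*
$$z^*\le\Big(2-\frac{2\lambda(w)}5\Big)z^*(RPP).$$
*If $\lambda(w)=1$, then $z^*\le\rho_p\,z^*(RPP)$.*

This contains the inequality of [9, Theorem 2.2]. It is strictly stronger whenever $\lambda(w)>0$, that is, whenever every component of $G_w$ contains an even number of vertices of each $T_d$.

## 3 Mathematical programming formulation and separation

### 3.1 Mathematical programming formulation

We write the number of traversals of edge $e$ as $w_e=u_e+2y_e$, where $u_e$ is its parity. For an edge used at most twice, the binary variables of [9] are $x_e=u_e+y_e$ and $y_e$.

Let $\mathcal L$ be the set of vectors $\ell\in\mathbb R^E$ that are non-negative on $E_0$. For $\ell\in\mathcal L$ and $d\in D$, let
$$m_d(\ell)=\min\{\ell(C):C\subseteq E_d,\ C\text{ even}\},$$
where $C$ may be empty. Our formulation, denoted by (F), is
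$$\text{minimize}\quad cw\tag{6}$$
subject to
$$w(\delta(S))\ge2\qquad \emptyset\ne S\subseteq V_0,\ \text{ or } S=\{d\}\text{ with }d\in D\tag{7}$$
$$u(\delta(S)\setminus H)\ge u(H)-|H|+1\qquad S\subset V,\ H\subseteq\delta(S),\ |H|\text{ odd}\tag{8}$$
$$\sum_{e\in E_0}\ell_ew_e+\sum_{e\in\delta(D)}\ell_eu_e\ge\sum_{d\in D}m_d(\ell)\qquad \ell\in\mathcal L\tag{9}$$
$$u_e+y_e\ge1\qquad e\in R\tag{10}$$
$$u_e\in\{0,1\},\quad y_e\in\mathbb Z_+\qquad e\in E.\tag{11}$$

Constraints (7), (8) and (10) are the connectivity, parity and service constraints of [9]; the parity constraints go back to [3]. We call (9) the *route inequalities*. They are a parity analogue of the metric inequalities for multicommodity flows [15, 21]. Finitely many of them suffice, as the proof of Proposition 3.3 shows.

By Proposition 2.1, we may add the bounds $y_e\le\lfloor p/2\rfloor$ without affecting Theorem 3.1 below. All variables are then binary for $p\le3$.

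**Proposition 3.1** *The feasible solutions of (F) correspond exactly to the tour vectors $w$ with $\lambda(w)=1$. These include the traversal vector of every MDRPP solution.*

**Proof:** A binary vector $u$ satisfies (8) if and only if its support is even. Hence (7), (8), (10) and (11) describe the tour vectors. Fix one, and let $U_d=\{e\in\delta(d):u_e=1\}$. For $J\subseteq E_0$, the set $U_d\cup J$ is even if and only if $J$ is a $T_d$-join.

Suppose that $\lambda(w)=1$, and let $\ell\in\mathcal L$. Multiply each inequality $\ell(U_d)+\ell(J)\ge m_d(\ell)$ by $\alpha_{d,J}$ and add. Using (1) and $\ell\ge0$ on $E_0$, we obtain (9).

Conversely, suppose that (9) holds, and let $\ell\in\mathbb R_+^{E_0}$. Choose $K>\ell(E_0)$. Extend $\ell$ to each $\delta(d)$ by the value $-K$ on $U_d$ and $K$ elsewhere. Every minimum even subset of $E_d$ then meets $\delta(d)$ exactly in $U_d$, so
$$m_d(\ell)=-K|U_d|+\tau_\ell(T_d).$$
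Inequality (9) becomes (2) with $\mu=1$, and Lemma 2.2 gives $\lambda(w)=1$.

Finally, in an MDRPP solution only the route of $d$ uses $\delta(d)$. The inner edges that this route traverses an odd number of times therefore form a $T_d$-join. Giving weight 1 to each of these joins satisfies (1) with $\lambda=1$. ■

Let $z_F$ denote the optimal value of the integer program (F).

**Theorem 3.1** *For every instance with $p$ depots,*
$$z_F\le z^*\le\rho_p\,z_F,\qquad\text{where }\rho_p<1.401.$$
*For $p=2$, the feasible solutions of (F) are exactly the traversal vectors of the MDRPP solutions.*

**Proof:** The inequalities follow from Proposition 3.1 and Theorem 2.1b. For $p=2$, take $t=1$ in the proof of that theorem. Both depots are active and $N_f^r\le1$ for all $f$. The completion by parity therefore has traversal vector exactly $w$. ■

We now relate (9) to the depot inequalities. Let $S\subseteq V_0$ and $D'\subseteq D$ with $|D'|\ge2$. For each $d\in D'$, let $H_d\subseteq\delta(S)\cap\delta(d)$ have odd cardinality, and put $Q_d=(\delta(S)\cap\delta(d))\setminus H_d$. In our notation, the depot inequality of [9, Section 5.1] is
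$$w(\delta(S)\cap E_0)+\sum_{d\in D'}\big[u(Q_d)+|H_d|-u(H_d)\big]\ge|D'|.\tag{12}$$
The version in [9, Section 3.1] has $u$ instead of $w$ in the first term. It implies (12) and coincides with it when $y=0$, but it can cut off solutions in which two routes share an inner edge. The results of Section 4 hold for both versions.

**Proposition 3.2** *Every inequality (12) is implied by a single route inequality.*

**Proof:** Set $\ell_e=1$ on $\delta(S)\cap E_0$ and on the sets $Q_d$, set $\ell_e=-1$ on the sets $H_d$, and set $\ell_e=0$ elsewhere. For $d\notin D'$ we have $m_d(\ell)=0$.

For $d\in D'$, an even set $C\subseteq E_d$ contains an even number of edges of $\delta(S)$. As $|H_d|$ is odd, $C$ either omits an edge of $H_d$ or contains an edge with $\ell_e=1$. Thus $m_d(\ell)\ge1-|H_d|$, and (9) implies (12). ■

### 3.2 Separation of inequalities

**Proposition 3.3** *The route inequalities can be separated exactly at any rational point in polynomial time, with $p$ part of the input. The linear relaxation of (F) can be solved in polynomial time.*

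**Proof:** Let $P\subseteq\mathbb R^E$ be the Minkowski sum of the cone $\mathbb R_+^{E_0}\times\{0\}$ and of the $p$ polytopes
$$\operatorname{conv}\{\chi^C:C\subseteq E_d,\ C\text{ even}\},\qquad d\in D,$$
where $\chi^C$ is the incidence vector of $C$. A linear function $\ell$ is bounded below on $P$ exactly when $\ell\in\mathcal L$, and its minimum is then $\sum_dm_d(\ell)$. Hence (9) says that the vector equal to $w$ on $E_0$ and to $u$ on $\delta(D)$ belongs to $P$.

Each $m_d(\ell)$ is computable in polynomial time, for weights of any sign, by one minimum join computation [7]. The vertices of $P$ have entries in $\{0,\dots,p\}$, and its extreme rays are unit vectors. By the equivalence of optimization and separation for rational polyhedra [13], we can test membership in $P$ in polynomial time, and find a violated inequality (9) when there is one.

Inequalities (7) for $S\subseteq V_0$ are separated by a minimum cut computation after contracting $D$ to one vertex. Inequalities (8) are separated by the polynomial algorithm of [18]. A second application of [13] solves the linear relaxation. ■

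### 3.3 An exact binary formulation for any number of depots

The error in Theorem 3.1 arises only where routes meet. It disappears after a standard transformation to node routing (see [2]), in which the route inequalities play the role of path elimination constraints (see [5]).

Construct an instance $\widehat G$ as follows. Keep the depots, and replace each $v\in V_0$ by one copy $v^e$ for every required edge $e$ incident to $v$. Each required edge now joins its own copies of its ends, a depot being its own copy. Costs are inherited from $G$, and are zero between copies of the same vertex. Let $(\widehat{\mathrm F})$ be formulation (F) on $\widehat G$, together with
$$w(\delta(v))=2\qquad\text{for every non-depot vertex }v\text{ of }\widehat G.\tag{13}$$
The graph $\widehat G$ has at most $2|R|$ vertices, and (13) forces $y_e\le1$. Thus $(\widehat{\mathrm F})$ has $O(|R|^2)$ variables, all binary and none indexed by a depot. Proposition 3.3 applies to it.

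**Theorem 3.2** *For any number of depots, the optimal value of $(\widehat{\mathrm F})$ is $z^*$. Each of its feasible solutions yields an MDRPP solution of the same cost.*

**Proof:** Take an optimal solution on $G$, and mark one traversal of each required edge. For each route, traverse the corresponding required edges of $\widehat G$ in the order and direction of its marked traversals. Join consecutive ones by a single edge, and do the same from the depot to the first and from the last to the depot. No edge is needed when both vertices to be joined are the depot. This gives a solution on $\widehat G$ that satisfies (13). It costs at most $z^*$ by the triangle inequality, and it is feasible for $(\widehat{\mathrm F})$ by Proposition 3.1.

Conversely, let $w$ be feasible for $(\widehat{\mathrm F})$. By (7) and (13), the multigraph $\widehat G_w$ is a union of disjoint paths, possibly single vertices. Each path is attached to $D$ by exactly two edge traversals. If these led to different depots $d$ and $d'$, the path would contain exactly one vertex of $T_d$. Then $\widehat G_w$ would contain no $T_d$-join, contradicting $\lambda(w)=1$.

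Each path therefore closes into a cycle through a single depot, and the cycles through a depot form its route. Identifying the copies of each vertex gives a solution on $G$ of the same cost. ■

## 4 Comparison with the depot inequalities

We denote the formulation of [9] by (FLR), and its integer optimal value by $z_{FLR}$. It consists of (6)–(8), (10), (11) and the depot inequalities. In addition, it imposes $w_e\le2$ on all edges, and $y_e=0$ outside a prescribed edge set.

**Lemma 4.1** *A tour vector $w$ satisfies all inequalities (12) if and only if*
$$w(\delta(S)\cap E_0)\ge k(S):=\big|\{d\in D:|S\cap T_d|\text{ is odd}\}\big|\qquad\text{for all }S\subseteq V_0.\tag{14}$$

**Proof:** The bracket for $d$ in (12) is a non-negative integer. It vanishes exactly when $H_d$ is the set of edges of $\delta(S)\cap\delta(d)$ with $u_e=1$. This choice of $H_d$ is allowed exactly when $|S\cap T_d|$ is odd. Hence (14) implies (12), and (12) implies (14) when $k(S)\ge2$. Since $w(\delta(S))$ is even, the two sides of (14) have the same parity. This settles the case $k(S)\le1$. ■

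### 4.1 A family of instances

Let $X$ be a connected simple graph with vertex set $W$. Let $W_1,\dots,W_p\subseteq W$ be non-empty sets of even cardinality. Assume that the degree of each $v\in W$ has the same parity as the number of sets $W_i$ containing $v$.

We build a network from $X$, whose edges receive length 1. For each $i$, add a depot $d_i$. For each $v\in W_i$, add a vertex $v_i$, a *link* $(v,v_i)$ of length $\eta$, and an edge $(v_i,d_i)$ of length $L$. All edges of the network except the links are required. The costs $c$ on $G$ are the shortest path distances in the network.

We use either $(\eta,L)=(1,2)$, or $\eta=0$ and $L\ge1$. In both cases every edge of the network is a shortest path, and the assumptions of Section 2 hold. The network is connected and Eulerian, so its incidence vector $w^0$ is a tour vector. It has $T_{d_i}=\{v_i:v\in W_i\}$.

**Lemma 4.2** *a) Suppose that*
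$$|\delta_X(U)|\ge\big|\{i:|U\cap W_i|\text{ is odd}\}\big|\qquad\text{for all }U\subseteq W.\tag{15}$$
*Then $u=w^0$, $y=0$ is feasible for (FLR).*

*b) Let $(\eta,L)=(1,2)$. If the edges of $X$ can be partitioned into sets $J_1,\dots,J_p$ such that $J_i$ is a $W_i$-join, then $w^0$ is the unique optimal traversal vector. Otherwise $z^*>cw^0$.*

**Proof:** *a)* Let $S\subseteq V_0$ and $U=S\cap W$. If $|S\cap T_{d_i}|$ is odd, then either $|U\cap W_i|$ is odd or some link $(v,v_i)$ belongs to $\delta(S)$. Hence (15) implies (14), and Lemma 4.1 applies.

*b)* In any solution, mark one traversal of each required edge and call the other traversals *extra*. Only the route of $d_i$ can traverse $(v_i,d_i)$, which is the only required edge at $v_i$. By parity, this route has an extra traversal incident to each $v_i\in T_{d_i}$.

An edge with exactly one end in $T_{d_i}$ costs at least 1, with equality only for a link. An edge with both ends in $T_{d_i}$ costs at least 3. All other costs are positive. The solution therefore costs at least
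$$c(R)+\sum_i|W_i|=cw^0.$$
Equality holds only if the extra traversals of each route $i$ are its links, taken once each. In that case the traversal vector is $w^0$, and the edges of $X$ used by the routes form the stated partition.

Conversely, given such a partition, assign to $d_i$ the set $J_i$, its links and its edges $(v_i,d_i)$. Lemma 2.1 shows that $w^0$ is the traversal vector of a solution. ■

### 4.2 Three depots

**Proposition 4.1** *There is an instance with three depots and 15 vertices for which $z_{FLR}<z^*$.*

**Proof:** Let $X$ be the cycle $1,2,3,4$. Take $W_1=\{1,3\}$, $W_2=\{2,4\}$, $W_3=W$ and $(\eta,L)=(1,2)$. The right-hand side of (15) is always 0 or 2, and it is 0 for $U=\emptyset$ and $U=W$. Thus (15) holds, and $z_{FLR}\le cw^0=28$.

Every $W_i$-join in $X$ has at least two edges, while $X$ has only four. The partition of Lemma 4.2b does not exist, so $z^*>28$. ■

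The same count shows that $\lambda(w^0)<1$, so the route inequalities cut off $w^0$. The example reflects the fact that a 4-cycle is not $\mathbb Z_2^2$-connected in the sense of [16]. The proof of [9, Proposition 3.1] takes a path between two depots and asserts that its vertex set defines a violated inequality. This can fail when other edges of the solution leave the path.

No efficiently separable family of constraints can repair this completely. An *edge model* assigns to each instance a set $\mathcal F\subseteq\mathbb Z_+^E$, which may depend on the costs. It is *exact* if the minimum of $cw$ over $\mathcal F$ equals $z^*$ and is attained by the traversal vector of a solution. Both (F) and (FLR) are edge models, since $w$ determines their variables.

**Theorem 4.1** *Consider an edge model that is exact on all instances with three depots. If membership in $\mathcal F$ can be tested in polynomial time, then P = NP. If non-membership has certificates of polynomial size that can be checked in polynomial time, then NP = coNP.*

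**Proof:** Deciding whether a connected cubic graph $X$ is 3-edge-colorable is NP-complete [14]. Apply the construction with $W_1=W_2=W_3=W$ and $(\eta,L)=(1,2)$. A partition of the edges of $X$ into three $W$-joins is a partition into three perfect matchings.

If $X$ is 3-edge-colorable, then $w^0$ is the unique optimal traversal vector by Lemma 4.2b, so $w^0\in\mathcal F$. Otherwise $cw^0<z^*$, so $w^0\notin\mathcal F$. Both conclusions follow. ■

**Remark 4.1** Formulation (F) is indeed not exact for three depots. Let $X$ be the Petersen graph in the last proof. It has six perfect matchings, and each edge lies in two of them. For each depot, give weight $1/6$ to each matching together with the links of that depot. This shows that $\lambda(w^0)=1$. As $X$ is not 3-edge-colorable, $z_F\le cw^0<z^*$.

### 4.3 Many depots

The next theorem transfers to the MDRPP the logarithmic gap between multicommodity flows and cuts, for which expanders are the classical extremal examples [17]. We use two published results.

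- (Fakcharoenphol, Rao and Talwar [8].) For every metric on at most $n$ points, there is a random edge-weighted tree, whose vertex set contains these points, with two properties. Tree distances are always at least the original distances, and each expected tree distance is at most $O(\log n)$ times the original one.
- (Lubotzky, Phillips and Sarnak [19].) There are arbitrarily large 18-regular simple graphs whose second largest adjacency eigenvalue is at most $2\sqrt{17}$ and whose girth is at least a constant times the logarithm of their order.

**Theorem 4.2** *There are constants $\kappa_1,\kappa_2>0$ with the following properties.*

*a) Every instance with $n$ vertices satisfies $z^*\le(2-\kappa_1/\log n)\,z_{FLR}$.*

*b) For infinitely many $n$, some instance with $n$ vertices and $n/4$ depots satisfies $z^*\ge(2-\kappa_2/\log n)\,z_{FLR}$. This remains true if routes may pass through other depots and serve any edge.*

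**Proof:** *a)* Let $w$ be feasible for (FLR), so that (14) holds. Let $\ell$ be a positive vector on $E_0$, and apply [8] to its shortest path metric on $V_0$. Each edge $a$ of the resulting tree $\mathcal T$ has a length $\gamma_a$, and its removal separates a set $S_a\subseteq V_0$ from the rest of $V_0$.

The edges $a$ with $|S_a\cap T_d|$ odd have $T_d$ as their set of odd-degree vertices in $\mathcal T$. They thus decompose into paths that pair up $T_d$. Since tree distances dominate, their total length is at least $\tau_\ell(T_d)$. Summing over the depots and using (14), we get
$$\sum_d\tau_\ell(T_d)\le\sum_a\gamma_a\,k(S_a)\le\sum_a\gamma_a\,w(\delta(S_a)\cap E_0)=\sum_{(v,v')\in E_0}w_{(v,v')}\operatorname{dist}_{\mathcal T}(v,v').$$
The expectation of the last sum is at most $O(\log n)\sum_{e\in E_0}\ell_ew_e$. By continuity, the resulting inequality holds for all $\ell\ge0$. Lemma 2.2 gives $\lambda(w)=\Omega(1/\log n)$, and Theorem 2.1a gives the claim.

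*b)* Let $\Gamma$ be one of the graphs of [19], with vertex set $W$, order $p$ and girth $g=\Omega(\log p)$. For $|U|\le p/2$, the Rayleigh quotient of the Laplacian gives
$$|\delta_\Gamma(U)|\ge(18-2\sqrt{17})\,\frac{|U|\,(p-|U|)}p\ge4|U|.$$
Being regular of even degree, $\Gamma$ has a 2-factor $Y$, which has $p$ edges. Let $X$ be $\Gamma$ without the edges of $Y$, and let $W_i$ be the pair of ends of the $i$-th edge of $Y$. Then $X$ is 16-regular, and each vertex lies in two sets $W_i$. For $|U|\le p/2$,
$$|\delta_X(U)|\ge2|U|\ge|\delta_Y(U)|.$$
Thus $X$ is connected and (15) holds. Take $\eta=0$ and $L=(g+1)/2$. The instance has $n=4p$ vertices, and Lemma 4.2a gives
$$z_{FLR}\le cw^0=8p+(g+1)p=(g+9)p.$$

Now take any non-empty closed walks in $G$, one from each depot, that together traverse $R$. Keep the required edges, and replace every other edge by a shortest path of the network. This preserves the cost. Let $2k_d$ be the total number of traversals of the two network edges at depot $d$. Then $k_d\ge1$. Let $j$ be the number of depots with $k_d=1$.

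Split the lengths into two parts. The first is $g/2$ on the edges at depots and zero elsewhere. The second is $1/2$ on the edges at depots, 1 on the edges of $X$, and zero on the links. The first part contributes
$$g\sum_dk_d\ge g(2p-j).$$

The network is a subdivision of $\Gamma$ in which every edge of $\Gamma$ has length 1 under the second part. Every cycle thus has length at least $g$ under that part. If $k_d=1$, each of the two required edges at $d$ is traversed exactly once, necessarily by the walk of $d$. The edges that this walk traverses an odd number of times form a non-empty even set, which contains a cycle. The second part therefore contributes at least $gj$.

Hence $z^*\ge2gp$, and
$$\frac{z^*}{z_{FLR}}\ge\frac{2g}{g+9}=2-\frac{18}{g+9}=2-O\Big(\frac1{\log n}\Big).\qquad■$$

**Remark 4.2** In these instances $w^0$ is an optimal RPP tour, because it costs $c(R)$. The proof of part *a)* gives $\lambda(w^0)=\Omega(1/\log n)$, so that $z^*/z^*(RPP)\ge2-O(\lambda(w^0))$. This ratio tends to 2, so $\lambda(w^0)\to0$ by Corollary 2.1. The saving $2\lambda/5$ in that corollary is thus best possible up to a constant factor.

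## 5 Conclusions

We have analyzed edge formulations of the MDRPP with metric costs and routes that avoid other depots. The depot inequalities do not give an exact model beyond two depots. Their worst-case ratio is 2, a bound that holds for every tour vector without any depot constraint. The route inequalities reduce this ratio to less than 1.401 for any number of depots, and can be separated in polynomial time. With three depots, no exact edge model has polynomial-time separation unless P = NP. Splitting the vertices gives an exact binary formulation with $O(|R|^2)$ variables.

We have not shown that the constant 1.401 is tight, and our separation procedure relies on the ellipsoid method. The exact worst-case ratio of (F), a combinatorial separation algorithm and a computational assessment remain open. Our counterexamples do not show that any value reported in [9] is wrong. Such a value is attained by feasible routes whenever the computed vector passes the test of Lemma 2.1.

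## References

[1] M. Alimi and M. Ruderer. Improved approximation algorithms for Multi-Path TSP and Ordered TSP. arXiv:2611.29809, 2026.

[2] R. Baldacci and V. Maniezzo. Exact methods based on node-routing formulations for undirected arc-routing problems. *Networks*, 47(1):52–60, 2006.

[3] F. Barahona and M. Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory, Series B*, 40(1):40–62, 1986.

[4] J.M. Belenguer and E. Benavent. A cutting plane algorithm for the capacitated arc routing problem. *Computers & Operations Research*, 30:705–728, 2003.

[5] E. Benavent and A. Martínez. Multi-depot multiple TSP: A polyhedral study and computational results. *Annals of Operations Research*, 207:7–25, 2013.

[6] M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2025.

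[7] J. Edmonds and E.L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[9] E. Fernández, G. Laporte, and J. Rodríguez-Pereira. A branch-and-cut algorithm for the multidepot rural postman problem. *Transportation Science*, 52(2):353–369, 2018. Statements and numbering are cited from the manuscript of May 15, 2017.

[10] E. Fernández, G. Laporte, and J. Rodríguez-Pereira. Exact solution of several families of location-arc routing problems. *Transportation Science*, 53(5):1313–1333, 2019.

[11] E. Fernández and J. Rodríguez-Pereira. Multi-depot rural postman problems. *TOP*, 25(2):340–372, 2017.

[12] L. Gouveia, M. Leitner, and M. Ruthmair. Multi-depot routing with split deliveries: Models and a branch-and-cut algorithm. *Transportation Science*, 57(2):512–530, 2023.

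[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, Berlin, 1988.

[14] I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10(4):718–720, 1981.

[15] M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *Journal of the Operations Research Society of Japan*, 13:129–135, 1971.

[16] F. Jaeger, N. Linial, C. Payan, and M. Tarsi. Group connectivity of graphs: A nonhomogeneous analogue of nowhere-zero flow properties. *Journal of Combinatorial Theory, Series B*, 56(2):165–182, 1992.

[17] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[18] A.N. Letchford, G. Reinelt, and D.O. Theis. Odd minimum cut sets and $b$-matchings revisited. *SIAM Journal on Discrete Mathematics*, 22(4):1480–1487, 2008.

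[19] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3):261–277, 1988.

[20] M. Middendorf and F. Pfeiffer. On the complexity of the disjoint paths problem. *Combinatorica*, 13(1):97–107, 1993.

[21] K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. *IEEE Transactions on Circuit Theory*, 18(4):425–429, 1971.

[22] J. Zhao, Y. Liu, and M. Xiao. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537, 2026.
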